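# OVER-RELAXATION OF NONSTATIONARY MULTISPLITTING METHODS WITH EVEN NUMBERS OF INNER ITERATIONS

Claude

*Autonomous unpublished manuscript*

## *ABSTRACT*

*The known intervals for the relaxation parameter ω of nonstationary multisplitting methods shrink to (0,1] as the linear complementarity problem becomes ill-conditioned. We ask when a fixed ω>1 is safe. For a symmetric H-splitting and any even numbers of inner iterations common to the processors, we prove global convergence for 0<ω≤3/2, with a sharp contraction bound. For Jacobi iterations with arbitrary weights and even numbers depending only on the processor, every ω≤6/5 gives local convergence at nondegenerate solutions. No fixed ω>1 is safe if evenness, symmetry or the H-property is dropped, or if the numbers depend on both the processor and the outer step.*

## 1. INTRODUCTION

Discretized obstacle and contact problems lead to the linear complementarity problem (LCP): given $A\in R^{n\times n}$ and $f\in R^n$, find $x$ with

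$$x\ge 0,\qquad Ax-f\ge 0,\qquad x^T(Ax-f)=0.\tag{1.1}$$

Multisplitting methods go back to O'Leary and White [2]. Nonstationary versions for linear systems are studied in [3,4], and versions for the LCP in [5,6]. Liu and Li [1] combined the two as follows. Let $A=M_i-N_i$ for $i=1,\dots,m$, and let $E_i\ge0$ be diagonal matrices with $\sum_iE_i=I$. Let $F_i(x)$ be the solution of (1.1) with $(A,f)$ replaced by $(M_i,f+N_ix)$.

**Algorithm 1.** (Relaxed nonstationary multisplitting) Given $x^0$, for $k=0,1,\dots$:

1) Processor $i$ applies $F_i$ to $x^k$ a number $s(k,i)$ of times. We call $s(k,i)$ the *count*.

2) Set $x^{k+1}=\omega\sum_{i=1}^mE_iF_i^{s(k,i)}(x^k)+(1-\omega)x^k$.

For H-matrices, the convergence theorems of [1,4] require $\omega<2/(1+\rho)$, where $\rho$ is the spectral radius of the absolute value of the Jacobi matrix. For a single splitting and counts at least $s$, the comparison argument of [1, Lemma 2.6] gives

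$$0<\omega<2/(1+\gamma^s),\qquad \gamma=\rho(\langle M\rangle^{-1}|N|).\tag{1.2}$$

For the test problem of [1] with two Jacobi iterations on a $256\times256$ grid, this means $\omega<1.0001$.

The theory of averaged operators gives a different bound. For a symmetric convergent splitting of a positive definite matrix and even $s$, the map $F^s$ is a composition of $s$ firmly nonexpansive maps. Hence [7] allows $\omega<1+1/s$, which for $s=2$ is the usual forward–backward bound $3/2$. The recent convergence condition of K. Liu [8], for extrapolation after $s$ gradient steps, also requires $\omega-1=O(1/s)$.

This suggests a question. *Is there an $\omega>1$ that is safe however ill-conditioned the matrix is and however many inner iterations are made?* For a linear system with a symmetric convergent splitting, a common even count makes all eigenvalues of the inner iteration nonnegative, so every $\omega<2$ is safe. This argument fails for the LCP, because the active set changes between inner iterations. It also fails when the processors use different counts. We show that the answer for the LCP is nevertheless yes for symmetric H-splittings, and that it is no for general symmetric positive definite matrices.

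Section 2 proves the global result for counts that vary with the outer step. Section 3 treats counts that vary with the processor. Section 4 evaluates the bounds on the test problem and gives the counterexamples. All processors use the same splitting $A=M-N$ throughout, and we write $F$ for $F_i$.

## 2. Counts Depending on the Outer Step

We begin with notation. Inequalities, absolute values and positive parts are componentwise, $e=(1,\dots,1)^T$, and $\delta=\omega-1$. The comparison matrix $\langle M\rangle$ has diagonal entries $|m_{pp}|$ and off-diagonal entries $-|m_{pq}|$. All M-matrices are nonsingular, and their standard properties are taken from [9]. We write $(u,w)_M=u^TMw$ and $\|u\|_M^2=(u,u)_M$.

**Definition 2.1.** $A=M-N$ is a *symmetric H-splitting* if $M$ and $N$ are symmetric, $M$ has positive diagonal, and $\langle M\rangle-|N|$ is an M-matrix.

**Remark 2.1.** Let $A$ be a symmetric H-matrix with positive diagonal. Its point and block Jacobi splittings satisfy the definition. So does every symmetric splitting with $\langle A\rangle\le\langle M\rangle-|N|$, which is the hypothesis of [1].

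Fix a symmetric H-splitting, and put $\hat M=\langle M\rangle$ and $\hat H=\hat M^{-1}|N|$. Then $\hat M$ is a positive definite M-matrix. The matrix $\hat H\ge0$ is self-adjoint for $(\cdot,\cdot)_{\hat M}$, with norm $\gamma=\rho(\hat H)<1$. Also

$$u^TMu\ge|u|^T\hat M|u|,\qquad u^TAu\ge|u|^T(\hat M-|N|)|u|.\tag{2.1}$$

So $M$ and $A$ are positive definite, $F$ is well defined, and (1.1) has a unique solution $x^*=F(x^*)$.

For an index set $J$, let $V_J$ be the space of vectors vanishing outside $J$. Let $K_J$ be $(M_{JJ})^{-1}$, padded with zeros to order $n$. Then $K_J$ is positive semidefinite, and $K_JM$ is the $M$-orthogonal projector onto $V_J$.

**Lemma 2.1.** For all $x,y$ we have $F^s(x)-F^s(y)=T(x-y)$, where $T$ is a convex combination of products $K_{J_s}N\cdots K_{J_1}N$.

**Proof:** The space $R^n$ is covered by finitely many closed polyhedra, on each of which $F(x)=K_J(f+Nx)$ for some $J$. Cutting the segment $[y,x]$ into pieces proves the case $s=1$. Multiplying $s$ such convex combinations proves the general case. ∎

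Our main tool is the hexagonal norm on $R^2$,

$$\varphi(\xi,\eta)=\max\{|\xi|,|\eta|,|\xi+\eta|\}.$$

It dominates $|\xi+\eta|$, and it does not increase when either argument is replaced by zero. For vectors, $\varphi(u,w)$ is taken componentwise. The next lemma lets two vectors pass through different active sets.

**Lemma 2.2.** For all $u,w$ and all index sets $J,J'$,

$$\varphi(Nu,Nw)\le|N|\varphi(u,w),\qquad \varphi(K_Ju,K_{J'}w)\le\hat M^{-1}\varphi(u,w).$$

In particular, $|K_Ju|\le\hat M^{-1}|u|$.

**Proof:** The first inequality is the triangle inequality. For the second, let $y=K_Ju$ and $z=K_{J'}w$. The pair $m_{pp}(y_p,z_p)$ is obtained from

$$(u_p,w_p)-\sum_{q\ne p}m_{pq}(y_q,z_q)$$

by replacing none, one or both of its entries by zero. Hence $\hat M\varphi(y,z)\le\varphi(u,w)$. Now multiply by $\hat M^{-1}\ge0$. ∎

We next write the energy as a sum of squares, as is usual for Dirichlet forms. Let $v=\hat M^{-1}e>0$ and $\sigma_{pq}=\operatorname{sign}m_{pq}$. Expanding the right side shows that

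$$\|u\|_M^2=\sum_{p<q}|m_{pq}|v_pv_q\Big(\frac{u_p}{v_p}+\sigma_{pq}\frac{u_q}{v_q}\Big)^2+\sum_p\frac{u_p^2}{v_p}=:\sum_\ell\ell(u)^2,\tag{2.2}$$

where $\ell$ runs over the displayed linear forms. The same identity holds for $\hat M$ with every $\sigma_{pq}$ replaced by $-1$. The reverse triangle inequality for $\varphi$ therefore gives

$$\|\varphi(u,w)\|_{\hat M}^2\le\sum_\ell\varphi(\ell(u),\ell(w))^2.\tag{2.3}$$

**Lemma 2.3.** Let $u=u'+u''$, where $u'\in V_J$ and $u''$ is $M$-orthogonal to $V_J$. Let $w'\in V_J$. Then there is a vector $h\ge\varphi(u,w')$ with

$$\|h\|_{\hat M}^2\le\sum_\ell\varphi(\ell(u'),\ell(w'))^2+\|u''\|_M^2.$$

**Proof:** Let $\hat K_J\ge0$ be $(\hat M_{JJ})^{-1}$ padded with zeros, and put

$$h''=|u''|-\hat K_J\hat M|u''|.$$

Since $(Mu'')_J=0$, we have $(\hat M|u''|)_J\le0$, and so $h''\ge|u''|$. Moreover, $h''$ is the $\hat M$-orthogonal projection of $|u''|$ onto the complement of $V_J$. By (2.1), $\|h''\|_{\hat M}\le\|u''\|_M$.

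Take $h=\varphi(u',w')+h''$. Then $h\ge\varphi(u',w')+\varphi(u'',0)\ge\varphi(u,w')$. The two summands of $h$ are $\hat M$-orthogonal, because $\varphi(u',w')\in V_J$. The estimate follows from (2.3). ∎

For $\omega>0$ and $0\le g<1$, define

$$\kappa(\omega,g)=\max\Big\{1-\omega(1-g),\ \ \frac{\omega g}{4}+\sqrt{\frac{\omega^2g^2}{16}+(\omega-1)^2}\Big\}.$$

This function is nondecreasing in $g$. Squaring shows that

$$\kappa<1\iff\omega<2-\frac g2,\qquad\quad \kappa=1-\omega(1-g)\ \text{ if }\ \omega\le\frac{3}{3-g}.\tag{2.4}$$

**Lemma 2.4.** If $s\ge2$ is even, then $(1-\omega)I+\omega F^s$ has Lipschitz constant at most $\kappa(\omega,\gamma^s)$ in the $M$-norm.

**Proof:** Write $s=2t$, $a=\omega\gamma^s$ and $\kappa=\kappa(\omega,\gamma^s)$. By Lemma 2.1 it suffices to show that $\|\omega T-\delta I\|_M\le\kappa$ for $T=K_sN\cdots K_1N$, where $K_j=K_{J_j}$.

Given $u$ and $w$, decompose $u=u'+u''$ and $w=w'+w''$ into their components in $V_{J_s}$ and in its $M$-orthogonal complement. Let $h$ be given by Lemma 2.3. We cut the product $T$ in the middle by putting

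$$y=NK_{t-1}N\cdots K_1Nu,\qquad z=NK_{t+1}N\cdots K_{s-1}Nw'.$$

Since $s$ is even, each of these contains $t-1$ factors $K_j$. By Lemma 2.2,

$$|y+z|\le\varphi(y,z)\le|N|\hat H^{t-1}h=\hat M\hat H^th.$$

We have $w'=K_sMw$, and $K_t$ is positive semidefinite. Therefore

$$(w,Tu)_M=z^TK_ty\le\tfrac14(y+z)^TK_t(y+z)\le\tfrac14\|\hat H^th\|_{\hat M}^2\le\tfrac14\gamma^s\|h\|_{\hat M}^2.\tag{2.5}$$

Next, for all real $\xi$ and $\eta$,

$$\frac a4\varphi(\xi,\eta)^2-\delta\xi\eta\le\frac\kappa2(\xi^2+\eta^2).\tag{2.6}$$

To see this, consider the three possible values of $\varphi^2$. If $\varphi^2=(\xi+\eta)^2$, twice the largest eigenvalue of the form on the left is $\max\{a-\delta,\delta\}$. If $\varphi^2=\xi^2$ or $\varphi^2=\eta^2$, it is $a/4+\sqrt{a^2/16+\delta^2}$. All these numbers are at most $\kappa$.

Combining (2.5), Lemma 2.3 and (2.2), we get

$$
\begin{aligned}
(w,(\omega T-\delta I)u)_M\le{}&\sum_\ell\Big[\frac a4\varphi(\ell(u'),\ell(w'))^2-\delta\,\ell(u')\ell(w')\Big]\\
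&+\sum_\ell\Big[\frac a4\ell(u'')^2-\delta\,\ell(u'')\ell(w'')\Big].
\end{aligned}
$$

Inequality (2.6) applies to every bracket. So the right side is at most $\frac\kappa2(\|u\|_M^2+\|w\|_M^2)$. Taking unit vectors $u$ and $w$ finishes the proof. ∎

**Theorem 2.1.** Let $A=M-N$ be a symmetric H-splitting, and let all counts be even and at least $s\ge2$. Suppose that $s(k,i)$ does not depend on $i$, or that every $E_i$ is a multiple of $I$. Then

$$\|x^{k+1}-x^*\|_M\le\kappa(\omega,\gamma^s)\,\|x^k-x^*\|_M.$$

Consequently Algorithm 1 converges to $x^*$ from every $x^0$ if

$$0<\omega<2-\gamma^s/2,$$

and in particular if $0<\omega\le3/2$.

**Proof:** Under either assumption, step $k$ applies a convex combination of the maps $(1-\omega)I+\omega F^{s(k,i)}$, all of which fix $x^*$. Apply Lemma 2.4, the monotonicity of $\kappa$ in $g$, and (2.4). ∎

**Corollary 2.1.** Under the assumptions of Theorem 2.1, put $g=\gamma^s$. The choice $\omega=3/(3-g)$ gives the contraction factor $2g/(3-g)$.

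The comparison argument behind (1.2) never gives a factor smaller than $g$. Since $1-2g/(3-g)=3(1-g)/(3-g)$, the guaranteed rate improves by a factor tending to $3/2$ as $g\to1$.

We now show that the constants $\kappa$ and $3/2$ are exact.

**Theorem 2.2.** (a) For $\omega>0$ and $0<g<1$, the number $\kappa(\omega,g)$ is the supremum of the Lipschitz constants in Lemma 2.4 over all problems and even $s$ with $\gamma^s=g$.

(b) For every $\omega>3/2$ there is a problem with a symmetric M-matrix of order 3 for which one outer step with two Jacobi iterations can increase $\|x^k-x^*\|_M$.

**Proof:** We take $M=I$, so that $F(x)=(Nx+f)_+$.

(a) The scalar problem $N=\gamma$, $f=1$ gives the first term of $\kappa$. For the second term let $n=2$, $\gamma=g^{1/s}$, $\varepsilon=s^{-1/2}$, and

$$N=\gamma\big[(1-\varepsilon)I+\tfrac\varepsilon2ee^T\big],\qquad f=(-1,0)^T.$$

Choose $x$ with $Nx+f=(Y,-1)^T$, where $Y>0$. Put $z^1=(Y,0)^T$ and $z^{j+1}=Nz^j+f$. Then

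$$z_1^j=Y(N^{j-1})_{11}-\sum_{l=0}^{j-2}(N^l)_{11}.$$

The numbers $(N^l)_{11}$ are positive and decreasing. So we can choose $Y$ with $z_1^j>0$ for $j<s$ and $z_1^s<0$. By induction, $z_2^j>0$ for $2\le j\le s$. Hence $F^s$ is affine near $x$, with matrix

$$\operatorname{diag}(0,1)\,N^{s-1}\operatorname{diag}(1,0)\,N.$$

As $s\to\infty$, we have $N\to I$ and $N^{s-1}\to\frac g2ee^T$. The relaxed matrix therefore tends to $\begin{pmatrix}-\delta&0\\ \omega g/2&-\delta\end{pmatrix}$, whose norm is the second term of $\kappa$.

(b) Let $N$ be symmetric with $n_{13}=\gamma\cos\theta$, $n_{23}=\gamma\sin\theta$ and no other nonzero entries on or above the diagonal. Let $x^*=(1,0,1)^T$ and $f=Ax^*-(0,1,0)^T$. Near $x^*$ the map $F$ acts on errors by $\operatorname{diag}(1,0,1)N$. One outer step maps a small multiple of the unit vector $(\cos2\theta,\sin2\theta,0)^T$ to the same multiple of

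$$(\omega\gamma^2\cos^2\theta-\delta\cos2\theta,\ -\delta\sin2\theta,\ 0)^T.$$

At $\gamma=1$ its squared norm is $1+2(2\delta-1)(\delta+1)\sin^2\theta+O(\theta^4)$. This exceeds 1 for $\delta>1/2$ and small $\theta>0$. The same is true for $\gamma<1$ close to 1. ∎

## 3. Counts Depending on the Processor

Now let $s(k,i)=s_i$ be even, and let the weights be arbitrary. Even for a linear system, the rows of $\sum_iE_i(M^{-1}N)^{s_i}$ come from different powers, and the eigenvalues need not be real. We locate them using Rota's representation of even powers by martingales [10] and Doob's maximal inequality [11].

**Lemma 3.1.** Let $P$ be a stochastic matrix, reversible with respect to a probability vector $\mu>0$. Let $h$ and $b$ be real vectors with

$$b\le\max\{0,h,P^2h,\dots,P^{2L}h\}.$$

Then for every real $r\ge2$,

$$\sum_p\mu_p\big[(r-1)(b_p)_+^r-r\,h_p(b_p)_+^{r-1}\big]\le\sum_p\mu_p(h_p)_+^r.$$

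**Proof:** Let $X_0,\dots,X_L$ be the stationary Markov chain with matrix $P$, and put $Y_j=(P^jh)(X_j)$. By reversibility, $Y_L,\dots,Y_0$ is a martingale. Also $\mathbb E[Y_j\mid X_0]=(P^{2j}h)(X_0)$.

Let $S=\max\{0,Y_0,\dots,Y_L\}$. Doob's inequality says that $\tau\,\mathbb P(S>\tau)\le\mathbb E[Y_0;S>\tau]$ for $\tau>0$. Multiply by $r(r-1)\tau^{r-2}$ and integrate over $\tau$. This gives

$$\mathbb E\,B(Y_0,S)\le0,\qquad\text{where } B(y,\sigma)=(r-1)\sigma^r-ry\sigma^{r-1}.$$

Since $\partial_\sigma B=r(r-1)\sigma^{r-2}(\sigma-y)$, the function $B(y,\cdot)$ is nondecreasing and convex on $[y_+,\infty)$. Moreover $\mathbb E[S\mid X_0]\ge\max\{h_+,b_+\}(X_0)$. Jensen's inequality, conditional on $X_0$, gives

$$\sum_p\mu_pB\big(h_p,\max\{(h_p)_+,(b_p)_+\}\big)\le0.$$

Finally, $B(y,\max\{y_+,\sigma\})\ge B(y,\sigma)-y_+^r$ for $\sigma\ge0$. This is clear if $\sigma\ge y_+$. Otherwise the left side is $-y^r$ and $B(y,\sigma)\le0$. ∎

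**Lemma 3.2.** Let $H$ be symmetric with $\rho(|H|)<1$, and let all $s_i\ge2$ be even. Then every eigenvalue $\lambda$ of $\sum_iE_iH^{s_i}$ satisfies $|1-\omega+\omega\lambda|<1$ for $0<\omega\le6/5$.

**Proof:** Write $H=H_+-H_-$ with $H_\pm\ge0$ and $H_++H_-=|H|$. The matrix $\begin{pmatrix}H_+&H_-\\H_-&H_+\end{pmatrix}$ has spectral radius $\rho(|H|)$ and acts as $H$ on vectors $(u,-u)$. Duplicating the weights, we may therefore assume $H\ge0$.

Pass to an irreducible block and apply the diagonal similarity given by its Perron vector. We may then assume $H=\beta P$, where $0\le\beta<1$ and $P$ is stochastic and reversible. An eigenvector $z$ satisfies

$$\lambda z_p=\sum_i(E_i)_{pp}\,\beta^{s_i}(P^{s_i}z)_p.$$

Hence $|\lambda|<1$, and Lemma 3.1 applies to $h=\operatorname{Re}(e^{\mathrm i\psi}z)$ and $b=\operatorname{Re}(e^{\mathrm i\psi}\lambda z)$ for every real $\psi$. Integrate its conclusion over $\psi\in[0,2\pi]$, using

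$$\int_0^{2\pi}(\cos(\psi+\theta))_+^{r-1}\cos\psi\,d\psi=\cos\theta\int_0^{2\pi}(\cos\psi)_+^r\,d\psi.$$

After cancelling $\sum_p\mu_p|z_p|^r$ and the last integral, we obtain

$$|\lambda|^{r-2}\big((r-1)|\lambda|^2-r\operatorname{Re}\lambda\big)\le1\qquad\text{for all } r\ge2.\tag{3.1}$$

By convexity it suffices to treat $\omega=6/5$. Suppose that $|6\lambda-1|\ge5$, and put $t=|\lambda|^2$. Then $4/9\le t<1$ and $\operatorname{Re}\lambda\le3t-2$. Since $(1-t)/t\ge\log(1/t)$, inequality (3.1) implies

$$t^{r/2}\big(2r\log(1/t)-1\big)\le1.$$

Take $r=5/(2\log(1/t))$, which exceeds 2. The left side becomes $4\exp(-5/4)>1.14$, a contradiction. ∎

**Theorem 3.1.** Let $A=M-N$ be a symmetric H-splitting with $M$ diagonal. Let $s(k,i)=s_i\ge2$ be even, let the weights $E_i$ be arbitrary, and let $0<\omega\le6/5$.

(a) For the linear system $Ax=f$, where $F(x)=M^{-1}(Nx+f)$, Algorithm 1 converges from every $x^0$.

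(b) For the LCP, if $x^*+Ax^*-f>0$, Algorithm 1 converges linearly to $x^*$ from every $x^0$ close enough to $x^*$.

**Proof:** Diagonal similarities commute with the weights. So (a) is Lemma 3.2 for $H=M^{-1/2}NM^{-1/2}$.

For (b), let $J$ be the support of $x^*$. The vector $Nx^*+f$ is positive on $J$ and negative elsewhere. Hence $F(x)-x^*=K_JN(x-x^*)$ near $x^*$, and the outer step is affine there. Its matrix is block triangular. The diagonal block on $J$ is covered by Lemma 3.2 applied to $H_{JJ}$, and the other diagonal block is $(1-\omega)I$. So its spectral radius is less than 1. ∎

## 4. Examples and Counterexamples

The test matrix of [1] is the five-point Laplacian on an $L\times L$ grid. Its Jacobi splitting has $\gamma=\cos(\pi/(L+1))$. Table 1 evaluates the proved bounds, which hold for every $f$. It does not report experiments.

Table 1: Bounds for two Jacobi inner iterations

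| Grid | Limit for $\omega$, (1.2) | Limit for $\omega$, Theorem 2.1 | $1-$factor, $\omega=1$ | $1-$factor, Corollary 2.1 |
|---|---|---|---|---|
| $64\times64$ | 1.00117 | 1.50117 | $2.33\cdot10^{-3}$ | $3.50\cdot10^{-3}$ |
| $128\times128$ | 1.00030 | 1.50030 | $5.93\cdot10^{-4}$ | $8.89\cdot10^{-4}$ |
| $256\times256$ | 1.00007 | 1.50007 | $1.49\cdot10^{-4}$ | $2.24\cdot10^{-4}$ |

In the rest of this section $M=I$, so $F(x)=(Nx+f)_+$. We first show that Theorem 2.1 does not extend to the interval $(0,2)$ of the linear case.

**Example 4.1.** Let $N$ be symmetric of order 4, with $n_{12}=-\frac12$, $n_{23}=n_{34}=\frac12$, $n_{14}=\frac1{16}$ and no other nonzero entries on or above the diagonal. Then $\rho(|N|)^2\le\frac34+\frac1{256}<1$. Take $f=(0,-2,-1,0)^T$, so that $x^*=0$. The map $F$ sends

$$(-24,0,0,0)\mapsto(0,10,0,0)\mapsto(0,0,4,0)\mapsto(0,0,0,2)\mapsto(\tfrac18,0,0,0).$$

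Also $F^4(\xi,0,0,0)=(16^{-4}\xi,0,0,0)$ for $0\le\xi\le32$. With all counts equal to 4, the point $(-24,0,0,0)$ therefore has period two if

$$(24\delta+\omega/8)(\delta-16^{-4}\omega)=24.$$

By continuity this equation has a root $\omega\in(1.99,2)$.

The next theorem shows that without our hypotheses no fixed $\omega>1$ is safe. Part (d) rotates a vector by many projections through small angles. This device is familiar from work on products of projections, such as [12], and turning gradients also produce the lower bounds in [8].

**Theorem 4.1.** Fix $1<\omega<2$. In each of the following cases there are a problem with $M=I$ and $\rho(N)<1$, counts of the stated kind, and an initial vector for which Algorithm 1 does not converge to $x^*$.

(a) $N\ge0$ is symmetric, and all counts equal a prescribed odd $s$.

(b) $N\ge0$ is nonsymmetric, and all counts equal a prescribed even $s$.

(c) $N\ge0$ is symmetric, $n=m=2$, and the counts are even but depend on both $k$ and $i$.

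(d) $A$ is symmetric positive definite with unit diagonal, and the counts are even and independent of $i$.

**Proof:** In (a), (b) and (c) we choose $f$ so that $x^*>0$. The iteration is then linear near $x^*$, and it suffices to find a nonzero periodic error of the linear iteration and scale it down.

(a), (b) Let $\gamma^s=(2-\omega)/\omega$. Let $N$ be $\gamma$ times a cyclic permutation matrix, of order 2 in (a) and of order $2s$ in (b). Then $N^s$ has the eigenvalue $-\gamma^s$, so $\omega N^s-\delta I$ has the eigenvalue $-1$.

(c) Let $\eta=\delta/(2\omega)$, $\Pi=e\,(1-\eta,\eta)$ and $N=\gamma[(1-\varepsilon)I+\varepsilon\Pi]$. A positive diagonal change of variables makes $N$ symmetric and does not affect the algorithm. Take $E_1=\operatorname{diag}(1,0)$ and $E_2=\operatorname{diag}(0,1)$.

Put $\gamma=1-\varepsilon^3$, $s_0=2$, $s_1=2\lceil\varepsilon^{-2}\rceil$ and $s_2=2\lceil\varepsilon^{-4}\rceil$. As $\varepsilon\to0$, the matrices $N^{s_0},N^{s_1},N^{s_2}$ tend to $I,\Pi,0$. The outer steps with the pairs of counts $(s_0,s_2)$, $(s_0,s_1)$ and $(s_1,s_0)$ therefore tend to

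$$W_1=\begin{pmatrix}1&0\\0&-\delta\end{pmatrix},\quad W_2=\begin{pmatrix}1&0\\\omega(1-\eta)&\omega\eta-\delta\end{pmatrix},\quad W_3=\begin{pmatrix}1-\omega\eta&\omega\eta\\0&1\end{pmatrix}.$$

As $L\to\infty$, the product $W_3^LW_2W_1$ tends to $e\,(0,1)W_2W_1$, whose eigenvalues are $0$ and $1+\omega\delta/2>1$. So for large $L$ and small $\varepsilon$, the product $W$ of the corresponding $L+2$ actual steps has $\det(I-W)<0$.

Now keep $\varepsilon$ and the counts fixed, and decrease $\gamma$ to $0$. At $\gamma=0$ we have $W=(-\delta)^{L+2}I$, so $\det(I-W)>0$. At some intermediate $\gamma$ the matrix $W$ has the eigenvalue 1.

(d) We proceed in four steps. Norms are Euclidean.

*Step 1: a sequence of half-spaces.* For an integer $\nu\ge2$, choose $\alpha\in(0,\pi/2)$ with $\omega\cos^\nu(\alpha/\nu)\cos\alpha=\delta$, and put $r=\omega\cos^\nu(\alpha/\nu)\sin\alpha$. As $\nu\to\infty$, we have $r^2\to\omega^2-\delta^2>1$. Fix $\nu$ with $r>1$, and then fix $d\ge2$ with $\delta r^d>4$.

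Let $e_1,\dots,e_d$ be the standard basis of $R^d$, and put $e_0=-e_d$. For $0\le k<d$ define

$$a_{k\nu+l}=-\sin\frac{l\alpha}\nu\,e_k+\cos\frac{l\alpha}\nu\,e_{k+1}\qquad(1\le l\le\nu),$$

$$p_{k,l}=\cos^l\frac\alpha\nu\,\Big(\cos\frac{l\alpha}\nu\,e_k+\sin\frac{l\alpha}\nu\,e_{k+1}\Big)\qquad(0\le l\le\nu).$$

Append $\pm e_1,\dots,\pm e_{d-1}$ to the vectors $a_j$, to get a list $a_1,\dots,a_q$. Let $C_j=\{u:a_l^Tu\ge0\text{ for all }l\le j\}$.

Every nonnegative combination $u$ of $e_{k+1},\dots,e_d$ has $e_k^Tu\le0\le e_{k+1}^Tu$. It therefore satisfies the constraints $a_{k\nu+l}^Tu\ge0$ for $1\le l\le\nu$. This observation and plane geometry give the following facts.

- $p_{k,l}\in C_{k\nu+l}$.
- For $l\ge1$, the point $p_{k,l}$ is the projection of $p_{k,l-1}$ onto the half-space $a_{k\nu+l}^Tu\ge0$.
- $\omega p_{k,\nu}-\delta e_k=re_{k+1}$.
- $C_q$ contains $e_d$ and lies in the line spanned by $e_d$.

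*Step 2: the LCP.* For small $\varepsilon>0$ put $\lambda_j=\varepsilon^{2j}$, and define

$$G_j(u)=u+\sum_{l\le j}\lambda_l(-a_l^Tu)_+a_l\quad(j\le q),\qquad G(u)=G_q(u)-\lambda_{q+1}u.$$

These maps are continuous, piecewise linear and positively homogeneous. Their pieces are symmetric with spectra in $[0,1]$, so the maps are nonexpansive. The map $G$ has Lipschitz constant at most $1-\lambda_{q+1}$. Put

$$Z=(1-\lambda_{q+1})I-\sum_{l\le q}\lambda_la_la_l^T,\qquad B=\big[Z^{1/2},\sqrt{\lambda_1}a_1,\dots,\sqrt{\lambda_q}a_q\big],\qquad N=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$

Since $BB^T=(1-\lambda_{q+1})I$, we have $\rho(N)<1$, and $A=I-N$ is positive definite. Let $x^*$ consist of $2d$ ones followed by $q$ zeros, and let $f=Ax^*$.

Let $u$ be the first $d$ components of $x-x^*$. If $\|u\|\le1$, the first $d$ components of $F^2(x)-x^*$ are

$$Zu+\sum_{l\le q}\lambda_l(a_l^Tu)_+a_l=G(u).$$

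So an outer step with count $2t$ maps $u$ to $\omega G^t(u)-\delta u$ whenever $\|u\|\le1$.

*Step 3: separation of time scales.* Put $t_0=0$ and $t_j=\lceil\varepsilon^{-2j-1}\rceil$ for $1\le j\le q+1$. By the Arzelà–Ascoli theorem, there is a sequence $\varepsilon\to0$ along which each $G^{t_j}$ converges uniformly on bounded sets. The limit $Q_j$ is nonexpansive and positively homogeneous. Since $\lambda_{q+1}t_{q+1}\to\infty$, we have $Q_{q+1}=0$.

For $1\le j\le q$ we have $\|G(u)-G_j(u)\|\le2\lambda_{j+1}\|u\|$ and $\lambda_{j+1}t_j\to0$. So $G$ may be replaced by $G_j$ for up to $t_j$ iterations without changing the limit. This has three consequences.

(i) $Q_j$ fixes every point of $C_j$, because $G_j$ does.

(ii) $Q_q$ maps $R^d$ into $C_q$. Indeed, $G_q$ is the gradient step of length one for the convex function $\Phi(u)=\frac12\sum_l\lambda_l(-a_l^Tu)_+^2$. This function has a 1-Lipschitz gradient and attains its minimum $0$ at $0$. The standard estimate $\Phi(G_q^tu)\le\|u\|^2/(2t)$ holds [13, Chapter 10], and $\lambda_lt_q\to\infty$ for every $l\le q$.

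(iii) $Q_{k\nu+l}\,e_k=p_{k,l}$. For $l=0$ this follows from (i) and $Q_0=I$. For $l\ge1$ put $j=k\nu+l$. By induction and nonexpansiveness, $Q_je_k$ is the limit of $G_j^{t_j-t_{j-1}}(p_{k,l-1})$. The segment $[p_{k,l-1},p_{k,l}]$ lies in $C_{j-1}$. On it, $G_j$ moves each point the fraction $\lambda_j$ of the way to $p_{k,l}$. Since $\lambda_j(t_j-t_{j-1})\to\infty$, the limit is $p_{k,l}$.

*Step 4: an orbit that does not converge.* The maps $R_j=\omega Q_j-\delta I$ are positively homogeneous and 3-Lipschitz. By (iii), $R_{(k+1)\nu}e_k=re_{k+1}$. Let $U$ be the closed ball of radius $\eta<1$ about $e_0$. Applying $R_\nu,R_{2\nu},\dots,R_{d\nu}$ in turn maps $U$ into the ball of radius $3^d\eta$ about $r^de_d$.

For $c>0$ and $b\perp e_d$, properties (i) and (ii) give

$$R_q(ce_d+b)=c'e_d-\delta b,\qquad|c'-c|\le\omega\|b\|.$$

Under repetition of $R_q$, the vector $b$ thus tends to zero, while $c$ changes in total by at most $\omega\|b\|/(1-\delta)$. Fix $\eta$ so small that $c$ stays in $(r^d/2,2r^d)$ for all starting points in $U$. Repeat $R_q$ until $\|b\|/c<\eta$ for all of them. Then apply $R_{q+1}=-\delta I$, which gives $\delta c\,(e_0-b/c)$ with $\delta c>2$.

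We have obtained a finite block of steps that maps $U$ into

$$\{cu:\ u\in\operatorname{int}U,\ 2<c<c_1\}$$

for some $c_1$. Appending a large even number of steps $R_{q+1}$ gives a second block, which maps $U$ into

$$\{cu:\ u\in\operatorname{int}U,\ c_0<c<1/2\}$$

for some $c_0>0$. Both sets are open and $U$ is compact. So for a small $\varepsilon$ in our sequence, both inclusions remain true when each $R_j$ is replaced by $\omega G^{t_j}-\delta I$.

Start from the error $\tau e_0$. When the current error is $cu$ with $u\in U$, use the first block if $c<\tau$ and the second otherwise. Then $c$ stays in $[c_0\tau,c_1\tau]$. For small $\tau$ all intermediate errors have norm at most 1, so Step 2 applies throughout. Hence $x^k$ does not tend to $x^*$. ∎

## 5. Conclusion and Remarks

For symmetric H-splittings, even counts common to the processors make every $\omega\le3/2$ safe, independently of the matrix, the active sets and the size of the counts. The contraction bound is sharp, and $3/2$ is the exact limit for monotone decrease of the error. The H-property is essential here. For the matrices of Theorem 4.1(d), the same method applied to $Ax=f$ converges for all $0<\omega<2$, while for the LCP it fails at a prescribed $\omega>1$.

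Some questions remain open. The largest uniform interval of convergence in Theorem 2.1, without monotonicity, has its endpoint in $[3/2,2)$ by Example 4.1, and we have not determined it. We do not claim that $6/5$ is optimal in Theorem 3.1, and we do not know whether part (b) of that theorem holds globally. The case of different splittings on different processors is not covered.
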